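# How narrow can the window be? Minimax rates for the pairwise interaction function in a slab

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the interaction function of a Gibbs point process usually discard a border of the window, and so need a window wider than twice the interaction range $R$. We show that the true threshold is $R$. We consider one realization of a stationary pairwise interaction process in $\mathbb R^d$, $d\ge2$, observed in a long slab of width $w$ and volume $V$. The potential is non-negative, $m$-smooth, not necessarily isotropic, and satisfies Dobrushin's condition. The minimax uniform rate is $(\log V/V)^{m/(2m+d)}$ if $w>R$ and $(\log V/V)^{m/(2m+d+1)}$ if $w=R$. If $w<R$, no estimator beats $(\log\log V/\log V)^m$. We also find the exact order of the risk when $w$ approaches $R$ at a polynomial speed from either side. For independent quadrats and $L^2$ loss, the same threshold holds without Dobrushin's condition.

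**keywords:** edge effects, Georgii-Nguyen-Zessin formula, minimax lower bound, pairwise interaction point process, Papangelou conditional intensity, strong uniform consistency

## 1 Introduction

Point patterns in ecology, forestry and microscopy are often recorded in narrow windows, such as belt transects, thick sections or small quadrats. Interaction in these patterns is commonly modelled by Gibbs point processes (Møller and Waagepetersen [14], Dereudre [5]). The simplest are the pairwise interaction processes, specified by a Poisson intensity parameter $\beta$ and an interaction function $G$ of range $R$.

The paper [1] estimates $\beta G$ from isolated points and isolated pairs; Morsli [15] treats the isotropic case. For cubes of volume $V$ and the best bandwidth, the uniform bound stated in [1] for its kernel statistic is $V^{-m/(2m+2d)}$, up to logarithms. Since the points outside the window are missing, [1] only uses reference points at distance at least $2R$ from the boundary. Its estimator is therefore void in a window narrower than $4R$. More generally, evaluating the conditional intensity requires a whole ball of radius $R$, hence a width of $2R$.

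Our objective is to determine how far the rate and the edge correction can be improved. Under Dobrushin's condition, we prove that every width $w>R$ allows the classical non-parametric rate, that the exponent changes at $w=R$, and that no polynomial rate is possible for fixed $w<R$. The last statement does not follow merely from some lags being unobserved, since hidden points interacting at those lags influence the visible pattern. We construct two potentials whose influences agree up to an exponentially small error. We also show that, for $w<R$, accuracy can be lost even at observed lags.

Earlier non-parametric work includes the series estimator of Ba, Coeurjolly and Cuevas-Pacheco [3], studied for windows growing to $\mathbb R^d$, and the method of Diggle, Gates and Stibbard [6], which inverts the pair correlation function through the Percus-Yevick approximation. Coeurjolly and Morsli [4] estimate $\beta$ at rate $V^{-1/2}$ in large cubes, and Mastrilli [13] obtains minimax rates for second order summaries of point processes. Parametric likelihood methods can treat the outside points as missing data [14], but we know of no published rate for $G$ in windows narrower than $2R$. Our upper bound uses a quantitative form of the uniqueness argument of Henderson [12] (see Frommer, Hanke and Jansen [8]). The change of exponent at $w=R$ resembles regression with a degenerate design (Gaïffas [9]).

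Section 2 gathers notation and tools, and Section 3 describes the model. The results are stated in Section 4 and proved in Section 5.

## 2 Generic notation and basic tools

Let $d\ge2$, let $o$ be the origin, and let $B=B(o,R)$ be the closed ball of radius $R$. For a point process $X$ with law $P$ and a bounded Borel set $D$, write $X_D=X\cap D$ and $N(D)=\#X_D$. The law of $X_D$ is $P_D$ and the volume of $D$ is $|D|$. We denote total variation distance by TV and Kullback-Leibler divergence by KL.

Let $g\ge0$ be bounded, even and zero outside $B$, and put $G=e^{-g}$. A Gibbs process with parameter $\theta=(\beta,g)$ satisfies the Georgii-Nguyen-Zessin (GNZ) formula: for $k\ge1$, $\mathbf u=(u_1,\dots,u_k)$ and measurable $F\ge0$,

$$E\sum^{\ne}_{u_1,\dots,u_k\in X}F(\mathbf u,X\setminus\mathbf u)=\int E[F(\mathbf u,X)\lambda(\mathbf u,X)]\,d\mathbf u,\tag{2.1}$$

$$\lambda(\mathbf u,x)=\beta^k\prod_{i<j}G(u_i-u_j)\prod_i\prod_{v\in x}G(u_i-v).$$

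For a bounded function $z\ge0$ with bounded support, let $Q_{z,g}$ be the law of the finite point process with Janossy densities $Z^{-1}\prod_iz(u_i)\prod_{i<j}G(u_i-u_j)$. When $z=\beta1_D$ we write $Q_D$ and $Z_D$. A stationary Gibbs process exists, and (2.1) is equivalent to the following property [5]: given $X\setminus D$,

$$X_D\text{ has law }Q_{z,g},\qquad z(u)=\beta1_D(u)\prod_{v\in X\setminus D}G(u-v).\tag{2.2}$$

By (2.1), the $k$-th product density is at most $\beta^k$. Together with (2.2), this gives

$$P(N(D)\ge k)\le(\beta|D|)^k/k!,\qquad P(N(D)=0)\ge e^{-\beta|D|}.\tag{2.3}$$

A stationary Gibbs process has an intensity $\rho$ and the second order product density

$$\rho_2(t)=G(t)y(t),\qquad y(t)=\beta^2E\prod_{v\in X}G(v)G(v-t).\tag{2.4}$$

We use three published results.

**(W)** (Wu [19].) Let $\Pi_\mu$ be the Poisson law of intensity $\mu$ on a bounded set $\Lambda$. Let $F>0$ be a probability density with respect to $\Pi_\mu$, and put $r(u,x)=F(x\cup\{u\})/F(x)$. Then
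$$\int F\log F\,d\Pi_\mu\le\mu\iint_\Lambda(r\log r-r+1)F\,du\,d\Pi_\mu.$$

**(T1)** (Tsybakov [18, Theorem 2.2].) Suppose two targets are $2s$ apart and the laws of the data have $\mathrm{TV}\le1/2$. Then every estimator has expected error at least $s/4$ under one of them.

**(T2)** ([18, Theorem 2.5].) Suppose the targets of $P_0,\dots,P_k$, $k\ge2$, are pairwise at least $2s$ apart, and $\mathrm{KL}(P_j\|P_0)\le\frac1{10}\log k$ for all $j$. Then every estimator has expected error at least $s/10$ under one of them.

## 3 Model

Fix $m,L,R>0$, $0<\beta_0<\beta_1$ and $0<\alpha<1$. Let $m'$ be the largest integer strictly below $m$. The norm $\|g\|_{C^m}$ is the maximum of the uniform norms of the derivatives of order at most $m'$ and of the $(m-m')$-Hölder constants of those of order $m'$.

Let $\Theta$ be the set of $\theta=(\beta,g)$ with $\beta_0\le\beta\le\beta_1$, with $g$ as in Section 2, and with $\|g\|_{C^m(\mathbb R^d)}\le L$. As in [1], the range $R$ is known and $g$ need not be isotropic. Since $0\le g\le L$, differences of potentials and differences of interaction functions are comparable. Let $\Theta_\alpha\subset\Theta$ be defined by Dobrushin's condition.

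**Condition $\mathcal D$:** $\alpha_\theta:=\beta\int(1-G)\le\alpha$.

Under this condition the Gibbs law is unique (Lemma 1 below). We also fix a kernel, which may take negative values.

**Condition $\mathcal K$:** $K$ is Lipschitz and supported in $B(o,1)$, $\int K=1$, and its moments of orders $1,\dots,m'$ vanish.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "$n$ large" depend only on $d,m,L,R,\beta_0,\beta_1,\alpha,K$.

## 4 Main results

One realization of $X$ is observed in
$$\Lambda=[0,n]^{d-1}\times[0,w],\qquad0<w\le n,\qquad V=|\Lambda|.$$
The case $w=n$ is the cube of [1]. The minimax risk is
$$\mathcal R(n,w)=\inf_{\widehat G}\sup_{\theta\in\Theta_\alpha}E_\theta\|\widehat G-G\|_\infty,$$
where the infimum runs over all estimators based on $X_\Lambda$. Put $\Delta=(R-w)_+$, and define the bandwidth $b>0$ by

$$n^{d-1}\sigma\,b^{2m+d}=\log n,\qquad\sigma=(w-R)_++b.\tag{4.1}$$

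For $n$ large we have $n^{-1}\le b\le n^{-c}$, uniformly in $w$.

Suppose $w\ge R/2$. Let
$$\gamma(s)=|\Lambda\cap(\Lambda-s)|=(w-|s_d|)_+\prod_{i<d}(n-|s_i|)_+,\qquad T=\{t\in B:|t_d|\le w-2b\}.$$
For $t\in T$ we use the translation-corrected estimators

$$\widehat\rho=\frac{N(\Lambda)}V,\qquad\widehat\rho_2(t)=\sum^{\ne}_{u,v\in X_\Lambda}\psi_t(v-u),\qquad\psi_t(s)=\frac{K((s-t)/b)}{b^d\gamma(s)},\tag{4.2}$$

with $0/0=0$. Let $\widehat\theta=(\widehat\beta,\widehat g)$ minimize
$$\mathcal C(\theta)=|\widehat\rho-\rho_\theta|+\sup_T|\widehat\rho_2-\rho_{2,\theta}|$$
over $\Theta_\alpha$, up to an error $b^m$, and put $\widehat G=e^{-\widehat g}$. The choice can be made measurably from a countable subset, since $\mathbb R\times C(B)$ is separable. For $w<R/2$, let $\widehat\theta$ be any fixed element of $\Theta_\alpha$. We make no claim about computational cost.

**Theorem 4.1.** *For every $p>0$ there are $C_p$ and $n_p$ such that, for $n\ge n_p$, $0<w\le n$ and $\theta\in\Theta_\alpha$,*
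$$P_\theta\Big(|\widehat\beta-\beta|+\|\widehat G-G\|_\infty>C_p(b^m+\Delta^m)\Big)\le n^{-p}.$$
*In particular the error is $O_{a.s.}(b^m+\Delta^m)$ along any sequence of widths, and $\mathcal R(n,w)\le C(b^m+\Delta^m)$.*

**Theorem 4.2.** *For $n$ large and $0<w\le n$,*
$$\mathcal R(n,w)\ge c\big(b^m+(\omega\Delta)^m\big),\qquad\omega=\min\Big\{1,\frac{\log(R\Delta^{-1}\log n)}{\log n}\Big\},$$
*with $\omega=1$ if $\Delta=0$. The bound holds even when $\beta$ is known, so it also applies to the target $\beta G$ of [1].*

For any fixed $a>0$, $\omega$ is bounded below when $\Delta\le n^{-a}$. The two theorems then give the following orders over $\Theta_\alpha$, with constants that may depend on $a$ or on the fixed width.

| Width | Order of $\mathcal R(n,w)$ |
|---|---|
| $w>R$ fixed, or $w=n$ | $(\log V/V)^{m/(2m+d)}$ |
| $w=R$ | $(\log V/V)^{m/(2m+d+1)}$ |
| any $w\in[R-n^{-a},n]$ | $b^m+(R-w)_+^m$ |
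| $w<R$ fixed | at least $(\log\log V/\log V)^m$ |

The last line is a lower bound only. We do not determine the exact order there, nor whether the risk tends to zero.

Below the threshold, the hidden points also limit estimation at lags that occur in the window. Let $\Gamma=\{s:\|s\|<R,\ s_d>w\}$.

**Theorem 4.3.** *Fix $w<R$ and a lag $t$ with $\|t\|<R$ and $|t_d|\le w$. For $n$ large, with constants depending also on $w$ and $t$, the minimax expected error over $\Theta_\alpha$ is*

1. *at least $cV^{-1/6}$ for $\beta$ and for $\beta G(t)$;*
2. *at least $cV^{-1/3}$ for $G(t)$, if $t\in\Gamma-\Gamma$.*

The set $\Gamma-\Gamma$ is a neighbourhood of $o$. So for $m>d$, the rate available when $w>R$ is lost even at the shortest lags.

For replicated observations, Condition $\mathcal D$ can be dropped.

**Theorem 4.4.** *Fix $w>0$, and suppose $n$ independent copies of $X\cap[0,w]^d$ are observed. Consider the minimax risk for $E\|\widehat G-G\|_{L^2(B)}$ over all $\theta\in\Theta$ and all stationary Gibbs laws with parameter $\theta$. As $n\to\infty$, with constants depending also on $w$, it is of order $n^{-m/(2m+d)}$ if $w>R$, and at least $c(\log\log n/\log n)^{m+d/2}$ if $w<R$.*

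## 5 Proofs

### 5.1 Proof of Theorem 4.1

The first lemma is a standard coupling of birth-and-death processes (Preston [16], Schuhmacher and Stucki [17]).

**Lemma 1.** *Let $\theta\in\Theta_\alpha$ and $f=1-G$.*

*(i) Let $z\le\beta$ and $z'\le\beta_1$ have bounded support, and let $g'$ be another potential. There is a coupling of $Y\sim Q_{z,g}$ and $Y'\sim Q_{z',g'}$ in which the intensity $\delta$ of $Y\triangle Y'$ satisfies*
$$\delta\le\sum_{j\ge0}(\beta f)^{*j}*e,\qquad e=|z-z'|+\beta_1^2\|G-G'\|_1.$$

*(ii) Let $A$ and $D$ be bounded Borel sets. Suppose $D$ contains every point $u+t_1+\dots+t_j$ with $u\in A$, $0\le j\le J$ and $t_i\in\operatorname{supp}g$. Then the conditional law of $X_A$ given $X\setminus D$, and hence also $P_A$, is within*
$$\beta|A|\alpha_\theta^J/(1-\alpha_\theta)$$
*of the restriction of $Q_D$ to $A$, in total variation.*

*Proof.* (i) Let $\lambda,\lambda'$ be the two conditional intensities. Let points be born in both configurations at rate $\min(\lambda,\lambda')$, and only in the one with the larger intensity at rate $|\lambda-\lambda'|$. Every point dies at rate one, and common points die together.

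The number of points is dominated by an $M/M/\infty$ queue, so the chain has a stationary law. Its marginals are the unique stationary laws $Q_{z,g}$ and $Q_{z',g'}$ of the two birth-and-death processes. Balancing births and deaths in $Y\triangle Y'$ gives $\delta(u)=E|\lambda(u,Y)-\lambda'(u,Y')|$. Moreover,
$$|\lambda(u,Y)-\lambda'(u,Y')|\le|z-z'|(u)+\beta\sum_{v\in Y'}|G-G'|(u-v)+\beta\sum_{v\in Y\triangle Y'}f(u-v).$$
The intensity of $Y'$ is at most $\beta_1$, so $\delta\le e+\beta f*\delta$. Since $\delta$ is bounded and $\alpha_\theta<1$, iteration proves (i).

(ii) Apply (i) with $g'=g$ to $\beta1_D$ and the function in (2.2). Then $e\le\beta$, and $e$ vanishes at every point reached from $A$ in fewer than $J$ steps. Hence $\delta\le\beta\sum_{j\ge J}\alpha_\theta^j$ on $A$, and we integrate over $A$. □

In particular, $Q_D$ converges locally in total variation to the unique Gibbs law as cubes $D$ increase to $\mathbb R^d$.

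The next lemma holds at every activity. It combines Henderson's argument [12, 8] with the conditioning method used for strict and strong convexity of the pressure (Griffiths and Ruelle [10], Dobrushin and Nakhapetyan [7]). We include the proof as a tool and claim no novelty for it.

**Lemma 2.** *Let $P,P'$ be stationary Gibbs laws for $\theta,\theta'\in\Theta$. Put $a=\log(\beta'/\beta)$ and $\varphi=g-g'$. Then*

$$c\,(a^2+\|\varphi\|_2^2)\le a(\rho'-\rho)+\frac12\int_B\varphi\,(\rho_2'-\rho_2).\tag{5.1}$$

*Proof.* Let $D$ be a large cube tiled by cells of side $5R$, and let $D^-$ be the set of its points at distance more than $R$ from $D^c$. By (2.2) and $G\le1$,
$$dP_D/dQ_D\le Z_D/Z_{D^-}\le e^{\beta|D\setminus D^-|}.$$
Thus $\mathrm{KL}(P_D\|Q_D)=o(|D|)$, and likewise for $P'$.

We have $\log(dQ_D'/dQ_D)=S-\log(Z_D'/Z_D)$, where $S(x)=a\,\#x+\sum_{\{u,v\}\subset x}\varphi(u-v)$. Therefore
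$$\mathrm{KL}(P_D\|Q_D')+\mathrm{KL}(P_D'\|Q_D)=E'S(X_D)-ES(X_D)+o(|D|).$$
Divided by $|D|$, the right side tends to the right side of (5.1).

It remains to bound the left side from below. In the centre of each cell, take a translate of $A=[0,2R]^d$. Given the configuration outside these small cubes, their contents are independent under both $P_D$ and $Q_D'$. By (2.3), the rest of a given cell is empty with $P$-probability at least $e^{-\beta_1(5R)^d}$. In that case the two conditional laws in its small cube are translates of $Q_A$ and $Q_A'$. The chain rule gives
$$\mathrm{KL}(P_D\|Q_D')\ge c|D|\,\mathrm{KL}(Q_A\|Q_A').$$

KL dominates the squared Hellinger distance. We keep only configurations with at most two points, on which both Janossy densities exceed a positive constant. With $\xi=\log(Z_A'/Z_A)$, this yields
$$\mathrm{KL}(Q_A\|Q_A')\ge c\Big(\xi^2+(a-\xi)^2+\iint_{A^2}(2a+\varphi(u-v)-\xi)^2\,du\,dv\Big).$$
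The right side is at least $c(a^2+\|\varphi\|_2^2)$, because $|A\cap(A-t)|\ge R^d$ for $t\in B$. □

**Lemma 3.** *For $\theta,\theta'\in\Theta_\alpha$ and any Borel set $T\subset B$,*
$$|\beta-\beta'|+\|G-G'\|_\infty\le C\tau,\qquad\tau=|\rho-\rho'|+\sup_T|\rho_2-\rho_2'|+\sup_{B\setminus T}|g-g'|.$$

*Proof.* Put $\mathcal E=|a|+\|\varphi\|_2$. We first show that the function $y$ of (2.4) is Lipschitz in the parameter; compare Hanke [11]. Lemma 1(i) couples $Q_D$ and $Q_D'$ with $\delta\le C\mathcal E$. The products in (2.4), computed for $(G,Y)$ and $(G',Y')$, differ by at most
$$1\{Y\triangle Y'\text{ meets }B\cup(B+t)\}+\sum_{v\in Y'}\big(|G-G'|(v)+|G-G'|(v-t)\big).$$
Taking expectations and letting $D\uparrow\mathbb R^d$ gives $\|y-y'\|_\infty\le C\mathcal E$.

On $B\setminus T$ we thus have $|\varphi|\le\tau$ and $|\rho_2-\rho_2'|\le C(\tau+\mathcal E)$. Splitting the integral in (5.1) over $T$ and $B\setminus T$ gives
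$$\mathcal E^2\le C\tau\mathcal E+C\tau(\tau+\mathcal E),$$
so $\mathcal E\le C\tau$. Finally, $y\ge\beta_0^2e^{-2\beta_1|B|}$ by (2.3), and on $T$ we have $y|G-G'|\le|\rho_2-\rho_2'|+|y-y'|\le C\tau$. □

We now turn to the stochastic error.

**Lemma 4.** *For every $p>0$ there are $C_p,n_p$ such that $P_\theta(\mathcal C(\theta)>C_pb^m)\le n^{-p}$ for $n\ge n_p$, $R/2\le w\le n$ and $\theta\in\Theta_\alpha$.*

*Proof.* **Bias.** On $B(o,R+1)$, the function $t\mapsto G(t)\prod_{v\in X}G(v-t)$ has $C^m$ norm at most $C(1+N(B(o,2R+1)))^{m+1}$. By (2.3) and (2.4), $\rho_2$ has bounded $C^m$ norm there. Condition $\mathcal K$ and Taylor's formula give

$$E\widehat\rho_2(t)=\int K(s)\rho_2(t+bs)\,ds=\rho_2(t)+O(b^m).\tag{5.2}$$

**Second moments.** If $s$ is within $b$ of $T$, then $w-|s_d|\ge\max(b,w-R-b)\ge\sigma/3$. Hence, with
$$M=(n^{d-1}\sigma b^d)^{-1}=b^{2m}/\log n,$$
we have $\|\psi_t\|_\infty\le CM$ and $\|\psi_t\|_1\le CMb^d$.

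Partition $\Lambda$ into sets $A_i$ by a cubic grid of side $\ell=C_0\log n$, where $C_0$ is chosen below. Write $\widehat\rho_2(t)=\sum_iW_i$, where $W_i$ collects the terms with $u\in A_i$. Put $I_i=\int_{A_i}\int_\Lambda|\psi_t(v-u)|\,dv\,du$, so that $\sum_iI_i=\|K\|_1$. Expanding $W_i^2$ into sums over two, three and four distinct points gives

$$EW_i^2\le CI_i\big(\|\psi_t\|_\infty+\|\psi_t\|_1+|A_i|\,\|\psi_t\|_1\big).\tag{5.3}$$

Since $\ell b\to0$, we get $\sum_iEW_i^2\le CM$.

**Truncation.** Let $A_i^+$ be the closed $(R+1)$-neighbourhood of $A_i$, and let $k=\lceil(\log n)^{d+1}\rceil$. Put $W_i'=W_i1\{N(A_i^+)<k\}$. This variable depends only on $X_{A_i^+}$, and $|W_i'|\le CMk^2$. By (2.3), $P(N(A_i^+)\ge k)\le e^{-k}$ for $n$ large. So the probability that some $W_i'\ne W_i$ is smaller than any power of $1/n$. By the Cauchy-Schwarz inequality, so is $\sum_i|EW_i-EW_i'|$.

**Decoupling.** Divide the grid into $2^d$ classes according to the parity of the coordinates. Within a class, the sets $A_i^+$ are more than $\ell/2$ apart. Apply Lemma 1(ii) to them one after another, with $J=\lfloor\ell/(2R)\rfloor$ and $D=A_i^++B(o,JR)$. The joint law of the $W_i'$ in a class is then within $Cn^d\ell^d\alpha^J$ of the product of its marginals.

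Under the product law, Bernstein's inequality gives
$$P\Big(\Big|\sum(W_i'-EW_i')\Big|>C_1b^m\Big)\le2\exp\Big(-\frac{cC_1^2\log n}{1+C_1k^2b^m}\Big).$$
Here $k^2b^m\to0$. Taking $C_0$ and $C_1$ large, we obtain, for any $p'>0$ and $n$ large,

$$P\big(|\widehat\rho_2(t)-E\widehat\rho_2(t)|>C_{p'}b^m\big)\le n^{-p'}\qquad(t\in T).\tag{5.4}$$

The same argument applies to $\widehat\rho$, with $W_i=N(A_i)/V$, because $1/V\le CMb^d$.

**Uniformity in $t$.** On $T$, the function $\widehat\rho_2$ has Lipschitz constant at most $CMb^{-1}N(\Lambda)^2\le CnN(\Lambda)^2$, and $EN(\Lambda)^2\le Cn^{2d}$. By Markov's inequality, $\widehat\rho_2-E\widehat\rho_2$ is $Cn^{2d+p+2}$-Lipschitz except with probability $Cn^{-p-1}$. Apply (5.4), with $p'$ large, on a net of $T$ of mesh $n^{-(2d+p+2+m)}$. The net has polynomial size and $n^{-m}\le b^m$, so (5.2) completes the proof. □

Theorem 4.1 is trivial for $w<R/2$, since the error is bounded and $\Delta>R/2$. Let $w\ge R/2$. By the definition of $\widehat\theta$,
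$$|\rho_{\widehat\theta}-\rho_\theta|+\sup_T|\rho_{2,\widehat\theta}-\rho_{2,\theta}|\le2\mathcal C(\theta)+b^m.$$
Every point of $B\setminus T$ lies within $\Delta+2b$ of the boundary of $B$, where the potentials and their derivatives vanish. Hence $g$ and $\widehat g$ are at most $C(\Delta+b)^m$ on $B\setminus T$.

Lemmas 3 and 4 now give the probability bound. The almost sure statement follows from the Borel-Cantelli lemma with $p=2$. The bound on $\mathcal R$ follows with $p=m$. □

### 5.2 Proof of Theorem 4.2

Write $E_\Lambda=E[\,\cdot\mid X_\Lambda]$. Removing points outside $\Lambda$ does not change $X_\Lambda$. Thus (2.1) gives, for $F\ge0$,

$$E_\Lambda\sum^{\ne}_{u_1,\dots,u_k\in X\setminus\Lambda}F(\mathbf u)=\int_{(\Lambda^c)^k}F(\mathbf u)\,E_\Lambda\lambda(\mathbf u,X)\,d\mathbf u.\tag{5.5}$$

**Lemma 5.** *For $\theta\in\Theta$, any bounded window $\Lambda$ and $\mu>0$,*

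$$\mathrm{KL}(P_\Lambda\|\Pi_\mu)\le\frac1\mu\int_\Lambda E\big(E_\Lambda\lambda(u,X)-\mu\big)^2du.\tag{5.6}$$

*In particular, $\mathrm{KL}(P_\Lambda\|\Pi_\beta)\le C\big(\int\gamma g^2+|\Lambda|\,\|g\|_1^2\big)$.*

*Proof.* By (2.2), $F=dP_\Lambda/d\Pi_\mu$ is positive. With $r$ as in (W), the conditional intensity of $X_\Lambda$ is $\mu r(u,X_\Lambda)$. By (2.1), applied to functions of $(u,X_\Lambda)$, it also equals $E_\Lambda\lambda(u,X)$ almost everywhere. Now (W) and $r\log r-r+1\le(r-1)^2$ give (5.6).

By (5.5),
$$0\le\beta-E_\Lambda\lambda(u,X)\le\beta\sum_{v\in X_\Lambda}g(u-v)+\beta^2\|g\|_1.$$
The sum has second moment at most $\beta\int_\Lambda g(u-v)^2dv+\beta^2\|g\|_1^2$. Integrating over $u\in\Lambda$ proves the second claim. □

Fix a radial $C^\infty$ function $\chi$, supported in $B(o,1)$, with $0\le\chi\le\chi(o)=1$. Put
$$g_{s,\varepsilon}(t)=c_0\varepsilon^m\Big[\chi\Big(\frac{t-s}\varepsilon\Big)+\chi\Big(\frac{t+s}\varepsilon\Big)\Big].$$
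Choose $c_0$ small. Then, whenever $\varepsilon\le1$ and $B(s,\varepsilon)\subset B$, the parameter $\theta=(\beta,g_{s,\varepsilon})$ lies in $\Theta_\alpha$ and has $\alpha_\theta\le\varepsilon$. The value $\beta\in[\beta_0,\beta_1]$ stays fixed for the rest of this subsection.

**The term $b^m$.** Choose $2b$-separated points $s_j=(s_j',R-3b)$, $j=1,\dots,k$, with $s_j'\in\mathbb R^{d-1}$ and $\|s_j'\|\le\sqrt{Rb}$. For $n$ large, $B(s_j,b)\subset B$. Since $d\ge2$, we can take $k\ge cb^{-1/2}$, so $\log k\ge c\log n$.

On the support of $g_{s_j,b}$ we have $|t_d|\ge R-4b$, so $\gamma\le4n^{d-1}\sigma$ there. Also $wb^d\le C\sigma$. By Lemma 5 and (4.1), each of these potentials satisfies
$$\mathrm{KL}(P_\Lambda\|\Pi_\beta)\le Cc_0^2\,n^{d-1}\sigma b^{2m+d}=Cc_0^2\log n.$$
These potentials and the zero potential are pairwise $c_0b^m$ apart. For small $c_0$, (T2) gives $\mathcal R(n,w)\ge cb^m$.

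**The term $(\omega\Delta)^m$.** If $g$ is concentrated near $\pm s$ with $s_d>w$, short chains of interacting points starting in the window stay in a stack of separate layers. We can change the spacing of the layers without changing the interaction between them.

**Lemma 6.** *Let $w<R$, and let $\Lambda\subset\mathbb R^{d-1}\times[0,w]$ be a bounded Borel set. Let $J\ge1$ be an integer with $\varepsilon:=\Delta/(16J)\le1/2$. Put*
$$s=(0,\dots,0,w+\Delta/2),\qquad s'=(0,\dots,0,w+3\Delta/4).$$
*Then $g_{s,\varepsilon}$ and $g_{s',\varepsilon}$ have disjoint supports in $B$, and their Gibbs laws satisfy*
$$\mathrm{TV}(P_\Lambda,P_\Lambda')\le4\beta|\Lambda|\varepsilon^J.$$

*Proof.* The claim about supports follows from $\varepsilon\le\Delta/16$. Let $U$ be the closed $\Delta/16$-neighbourhood of $\Lambda$. For $u,v\in U$ we have $|u_d-v_d|\le w+\Delta/8$. Thus, for every non-zero integer $i$,
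$$\|u-v+is\|\ge3\Delta/8>\varepsilon.$$
Consequently the layers $U+js$, $j\in\mathbb Z$, are disjoint, and
$$g_{s,\varepsilon}\big((u+is)-(v+js)\big)=c_0\varepsilon^m\chi\Big(\frac{u-v}\varepsilon\Big)1\{|i-j|=1\}.$$
Both statements also hold with $s'$ in place of $s$, and the right side is unchanged.

Let $D=\bigcup_{|j|\le J}(U+js)$ and $D'=\bigcup_{|j|\le J}(U+js')$. The bijection $u+js\mapsto u+js'$ preserves volume and all pair energies. It therefore maps $Q_D$ to $Q'_{D'}$. Since it is the identity on $U$, these two laws have exactly the same restriction to $\Lambda$.

A step in $\operatorname{supp}g_{s,\varepsilon}$ is $\pm s$ plus a vector of length at most $\varepsilon$, and $J\varepsilon=\Delta/16$. So $D$ contains every point reached from $\Lambda$ in at most $J$ steps, and likewise for $D'$. By Lemma 1(ii), both $P_\Lambda$ and $P'_\Lambda$ are within $2\beta|\Lambda|\varepsilon^J$ of the common restriction. □

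Suppose $\Delta>0$. Put $\nu=\log(R\Delta^{-1}\log n)$, so that $\nu\ge\log\log n$, and take $J=\lceil2d\log n/\nu\rceil$. For $n$ large, uniformly in $w$,
$$\log(1/\varepsilon)\ge\nu-\log\nu+\log(32d/R)\ge\nu/2.$$
Also $J\le(2d+1)/\omega$. Hence

$$\varepsilon^J\le n^{-d},\qquad\varepsilon\ge c\,\omega\Delta.\tag{5.7}$$

The two laws of Lemma 6 are thus within $4\beta R/n$ in total variation, while their potentials are $c_0\varepsilon^m$ apart. By (T1), $\mathcal R(n,w)\ge c(\omega\Delta)^m$. □

### 5.3 Proof of Theorem 4.3

Repulsion from hidden points creates an effective attraction between visible points. This is the depletion effect of Asakura and Oosawa [2]. We cancel it with a direct repulsion, so that the visible process is Poisson up to third order.

Let $h\ge0$ be a non-zero $C^\infty$ function with compact support in $\Gamma$, and let $\check h(x)=h(-x)$. Put
$$f_1=h+\check h,\qquad I=\int f_1,\qquad q=2h*\check h.$$
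We choose $h$ so that $\operatorname{supp}q\subset B$. For part 1, one narrow bump suffices. For part 2, write $t=s_1-s_2$ with $s_1,s_2\in\Gamma$, and take narrow bumps at $s_1$ and $s_2$. Then $q(t)>0$.

The functions $f_1$ and $f_1*f_1-q=h*h+\check h*\check h$ both vanish on $\Lambda-\Lambda$, and the second has integral $I^2/2$. Take $\beta=\beta_1$ and
$$G=1-f,\qquad f=\eta f_1+\eta^2\beta q.$$
For small $\eta>0$, this parameter belongs to $\Theta_\alpha$.

Below, $O(\eta^j)$ denotes a random variable with $L^2$ norm at most $C\eta^j$, uniformly in $n$ and in the locations. For $a_i\in[0,1]$, truncating the expansion of $\prod(1-a_i)$ after degree $j-1$ leaves an error of at most $(\sum a_i)^j$. By (2.3) and $f\le C\eta1_B$, these errors are $O(\eta^j)$ in all products below.

Fix $u\in\Lambda$ and put $H=\sum_{v\in X_\Lambda}q(u-v)$. Then $E_\Lambda\lambda(u,X)=\beta\,\pi_{\rm in}\pi_{\rm out}$, where
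$$\pi_{\rm in}=\prod_{v\in X_\Lambda}G(u-v)=1-\eta^2\beta H+O(\eta^4),\qquad\pi_{\rm out}=E_\Lambda\prod_{x\in X\setminus\Lambda}G(u-x).$$
Using (5.5) and $\lambda(v,X)=\beta+O(\eta)$, we find
$$E_\Lambda\lambda(x,X)=\beta-\eta\beta\sum_{v\in X_\Lambda}f_1(x-v)-\eta\beta^2\int_{\Lambda^c}f_1(x-v)\,dv+O(\eta^2).$$
Insert this in (5.5). Since $f_1(u-x)=0$ for $x\in\Lambda$, integrals against $f_1(u-\cdot)$ extend to all of $\mathbb R^d$. Therefore
$$\begin{aligned}E_\Lambda\sum_{x\in X\setminus\Lambda}f(u-x)&=\eta\beta I-\eta^2\beta\sum_{v\in X_\Lambda}(f_1*f_1)(u-v)-\eta^2\beta^2\int_{\Lambda^c}(f_1*f_1-q)(u-v)\,dv+O(\eta^3)\\&=\eta\beta I-\eta^2\beta H-\tfrac12\eta^2\beta^2I^2+O(\eta^3).\end{aligned}$$
By (5.5) with $k=2$,
$$E_\Lambda\sum_{\{x,x'\}\subset X\setminus\Lambda}f(u-x)f(u-x')=\tfrac12\eta^2\beta^2I^2+O(\eta^3).$$
It follows that
$$\pi_{\rm out}=1-\eta\beta I+\eta^2\beta^2I^2+\eta^2\beta H+O(\eta^3).$$
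Also $0\le1-\pi_{\rm out}\le\beta\|f\|_1\le C\eta$ almost surely. The terms in $H$ therefore cancel in the product:
$$E_\Lambda\lambda(u,X)=\mu+O(\eta^3),\qquad\mu=\beta(1-\eta\beta I+\eta^2\beta^2I^2).$$

By (5.6), $\mathrm{KL}(P_\Lambda\|\Pi_\mu)\le CV\eta^6$. Take $\eta=cV^{-1/6}$ with $c$ small. Pinsker's inequality then gives $\mathrm{TV}(P_\Lambda,\Pi_\mu)\le1/2$.

For $n$ large, $\Pi_\mu$ is the law of the data under $(\mu,0)\in\Theta_\alpha$. Since $f_1(t)=0$, we have
$$\beta-\mu\ge c\eta,\qquad\beta G(t)-\mu\ge c\eta,\qquad1-G(t)=\eta^2\beta q(t).$$
Both parts follow from (T1). □

### 5.4 Proof of Theorem 4.4

Let $\Lambda=[0,w]^d$ and $\gamma(s)=|\Lambda\cap(\Lambda-s)|$.

**Upper bound for $w>R$.** Put $b=n^{-1/(2m+d)}$. For $n$ large, $\gamma\ge c$ on $B(o,R+b)$. Let $\bar\rho$ and $\bar\rho_2$ be the averages of the statistics (4.2) over the $n$ copies. The proofs of (5.2) and (5.3) do not use Condition $\mathcal D$. With $A_i=\Lambda$, they give
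$$E|\bar\rho-\rho|^2+E\|\bar\rho_2-\rho_2\|_{L^2(B)}^2\le C\big(b^{2m}+(nb^d)^{-1}\big)\le Cb^{2m}.$$
Among all stationary Gibbs laws with parameter in $\Theta$, choose one that minimizes $|\bar\rho-\rho'|+\|\bar\rho_2-\rho_2'\|_{L^2(B)}$ up to $b^m$. By Lemma 2 and the Cauchy-Schwarz inequality, its potential $g'$ satisfies
$$\|g'-g\|_2\le C\big(|\rho'-\rho|+\|\rho_2'-\rho_2\|_{L^2(B)}\big).$$
The right side has expectation at most $Cb^m$.

**Lower bound for $w>R$.** Take $k\ge cb^{-d}$ potentials $g_{s_j,b}$ with disjoint supports in $B$. For small $c_0$, every sum of a subfamily defines an element of $\Theta_\alpha$. By the Varshamov-Gilbert lemma [18, Lemma 2.9], there are at least $2^{k/8}$ subfamilies which differ from each other, and from the empty one, in at least $k/8$ members. The corresponding potentials are at least $cc_0b^m$ apart in $L^2$.

By Lemma 5, the law of the $n$ copies has divergence at most $Cc_0^2nb^{2m}=Cc_0^2b^{-d}$ from the Poisson law. For small $c_0$, (T2) gives the lower bound $cb^m$.

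**Lower bound for $w<R$.** Use Lemma 6 with the choice of $J$ leading to (5.7). Since $d\ge2$, the two laws of the $n$ copies are within $4\beta w^dn^{1-d}\to0$ in total variation. The potentials are at least $c\varepsilon^{m+d/2}$ apart in $L^2$, and $\varepsilon\ge c\log\log n/\log n$. The result follows from (T1). □
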